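\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,lmodern}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\tdelta}{\tilde\delta}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
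\newtheorem{lem}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Linear convergence of the primal-dual algorithm\\
for contextual stochastic combinatorial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouvier, Prunet, Lecl\`ere and Parmentier train policies with a combinatorial optimization layer by alternating minimization of a Fenchel--Young surrogate. For a linear model and exact updates, they prove that either the surrogate converges at rate $\calO(1/t)$ or the parameters diverge. We show that, for every instance and almost every linear perturbation of the costs, the values and the policies converge \emph{linearly} from every starting point, whether or not the parameters diverge. The perturbation can be arbitrarily small and needs no new oracle. Without it, the exponent in $\calO(1/t)$ is optimal. The result covers the negentropy and the Gaussian sparse perturbation, neural network models, inexact coordination steps, and Monte Carlo decomposition steps with growing samples. With the sparse perturbation, convergence of the exact scheme to a deterministic policy is superlinear. The proofs rest on a global error bound that remains valid at infinity, and on a comparison between the sparse perturbation and the negentropy derived from Gaussian isoperimetry.
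\end{abstract}

\section{Introduction}\label{sec:intro}

A planner observes a context $x$, selects a decision $y$ in a finite set $\calY(x)$, and pays $c(x,y,\xi)$ once a noise $\xi$ is revealed. The planner knows the law of $(x,\xi)$ only through a training set $(x_i,\xi_i)_{i\in[N]}$. Fast policies are obtained by letting a statistical model $\varphi_w$ predict a linear objective from the context, and passing this objective to a regularized combinatorial optimization layer \cite{Blondel,Berthet}. Choosing $w$ so that the average cost on the training set is small is a non-convex problem.

\paragraph{The primal-dual algorithm.}
Bouvier, Prunet, Lecl\`ere and Parmentier \cite{BPLP} replace the average cost by a surrogate, which they minimize by alternating two steps. The \emph{decomposition} step computes a target distribution for each scenario, using an oracle that minimizes $c(x_i,\cdot,\xi_i)$ plus a linear function. The \emph{coordination} step fits the model to these targets with a Fenchel--Young loss.

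Their convergence theorem \cite[Theorem~9]{BPLP} assumes that $\varphi_w$ is linear in $w$ and that both steps are exact. It has two cases. In the \emph{confined regime}, the identifiable part of $w$ converges to a stationary point, and the surrogate converges at rate $\calO(1/t)$. In the \emph{escape regime}, this part of $w$ tends to infinity, and the theorem gives neither a rate nor the convergence of the policies. The second regime is common: it occurs whenever training drives the probability of some decision to zero.

\paragraph{Tilting the costs.}
The exponent in $\calO(1/t)$ cannot be improved over all instances (Example~\ref{ex:slow}). We show that slow instances are exceptional and easy to avoid. Add to the cost of each scenario a linear function of $y$, which we call a \emph{tilt}. The oracle already accepts such terms. If the tilt is drawn once from a density, on a scale as small as one likes, then with probability one the algorithm converges linearly in both regimes.

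\paragraph{Related works.}
The analysis in \cite{BPLP} views the algorithm as a Bregman proximal point method and applies the Kurdyka--\L ojasiewicz technique \cite{ABS} inside the moment polytope. The escape regime corresponds to iterates that approach the boundary. Chen and So \cite{ChenSo} recently proved convergence up to the boundary for the entropic Bregman gradient method on subanalytic objectives. They obtain a linear rate if a scaled \L ojasiewicz exponent equals $1/2$, and deduce this from the ordinary exponent $1/2$, strict complementarity, and a locally Lipschitz gradient. Chen, Fan and So \cite{CFS} extend the convergence result to proximal point steps and other separable kernels. In our setting the kernel is not separable, the objective is not known to be smooth up to the boundary, and the exponent has to be established.

With the negentropy, the algorithm is an EM iteration \cite{NealHinton} of the kind known as reward-weighted regression \cite{PetersSchaal}. When the policy is unrestricted, convergence and rates are known for this iteration and its relatives \cite{Strupl,BrunSun}. Here a single model couples all the scenarios. Growing sample sizes are a standard device for Monte Carlo EM \cite{FortMoulines}.

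That a generic tilt removes degeneracy is a classical idea. Bolte, Daniilidis and Lewis \cite{BDL} and Drusvyatskiy, Ioffe and Lewis \cite{DIL} developed it for semialgebraic problems, at critical points and in Euclidean geometry. We need a version that holds along divergent parameters and in the geometry of the algorithm. As in Kurdyka's work \cite{Kurdyka}, we argue along definable curves, and one step of our proof is a variant of the finiteness of asymptotic critical values \cite{KOS}. The passage from an error bound to a linear rate follows Luo and Tseng \cite{LuoTseng}.

\paragraph{Contributions and outline.}
For both regularizations used in \cite{BPLP}, for a class of models that includes the usual neural networks, and for every tilt outside a closed null set, we prove the following.
\begin{enumerate}
\item The decrease available in the coordination step bounds the squared distance to a \emph{finite} set of policies, uniformly over the parameter space (Theorem~\ref{thm:eb}).
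\item Values and policies converge linearly in both regimes, with a ratio that does not depend on the starting point. With the sparse perturbation and exact steps, convergence to a deterministic policy is superlinear (Theorem~\ref{thm:main}).
\item Linear convergence holds almost surely with Monte Carlo targets and random coordination errors (Theorem~\ref{thm:mc}). For linear models, stochastic gradient descent is accurate enough (Proposition~\ref{prop:sgd}). The analysis of these approximations was left open in \cite{BPLP}.
\end{enumerate}
Section~\ref{sec:main} states these results. Section~\ref{sec:structured} presents the new properties of the regularizations on which they rely, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in the appendices.

\paragraph{General notations.}
As in \cite{BPLP}, $\calY_i:=\calY(x_i)\subset\bbR^{d_i}$ is the vertex set of a polytope $\calC_i$. The matrix $Y_i$ has the points of $\calY_i$ as columns, and $\Delta^{\calY_i}$ is the probability simplex on $\calY_i$. We set $d=\sum_i d_i$, $\calC=\prod_i\calC_i$, $\Delta_\otimes=\prod_i\Delta^{\calY_i}$, and $Yp=(Y_ip_i)_i$. With $\kl(u,u')=u\log(u/u')-u+u'$, the Kullback--Leibler divergence on $\Delta_\otimes$ is $\KL(p\|q)=\sum_{i,y}\kl(p_{iy},q_{iy})$. The function $\kl$ is positively homogeneous, and $0\le\kl(u,u')\le(u-u')^2/u'$. Norms are Euclidean unless indicated. A constant $C$ without subscript may change from line to line.

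\section{The algorithm and its rate of convergence}\label{sec:main}

\subsection{Policies, tilted surrogate, and iterations}

For a regularization $\Omega$ on a simplex $\Delta^\calY$, the Fenchel--Young loss is $\calL_\Omega(s;p)=\Omega(p)+\Omega^*(s)-\langle s,p\rangle$.

\begin{ass}\label{ass:reg}
The regularization $\Omega_i$ of each scenario is either the \emph{negentropy}, for which $\Omega_i^*(s)=\log\sum_y e^{s_y}$, or the \emph{sparse perturbation}, for which $\Omega_i^*(s)=\bbE[\max_y (s_y+\varepsilon\langle\bfZ,y\rangle)]$ with $\varepsilon>0$ and $\bfZ$ a standard Gaussian vector.
\end{ass}

In both cases $\Omega_i$ is finite on the simplex and of Legendre type on its affine hull \cite[Theorem~12]{BPLP}. Thus every $q_i$ with positive entries equals $\nabla\Omega_i^*(s_i)$ for a score $s_i$, unique up to an additive constant, and we can define the Bregman divergence $D(p,q)=\sum_i\calL_{\Omega_i}(s_i;p_i)\ge0$ for $p\in\Delta_\otimes$. For the negentropy, $D=\KL$.

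\begin{ass}\label{ass:model}
The non-empty set of predictions $\Theta=\{(\varphi_w(x_i))_{i\in[N]}\colon w\in\calW\}\subset\bbR^d$ is definable in the Pfaffian closure of $\bbR_{\mathrm{an}}$ (see Appendix~\ref{app:definable}).
\end{ass}

This holds if $\calW$ is semialgebraic and $\varphi_w(x_i)$ is computed from $w$ by finitely many arithmetic operations, comparisons, exponentials, logarithms and Gaussian error functions. Linear models qualify, and so do networks with ReLU, tanh, softplus, GELU or attention layers. The set $\Theta$ need not be smooth, closed or bounded. Both assumptions are in force throughout.

\paragraph{The tilted surrogate.}
Fix the weight $\kappa>0$ of the surrogate and let $g_i=(c(x_i,y,\xi_i)/\kappa)_{y\in\calY_i}$. A tilt $b=(b_i)_i\in\bbR^d$ replaces the cost of scenario $i$ by $c(x_i,y,\xi_i)+\kappa\langle b_i,y\rangle$. For $\theta\in\bbR^d$, the \emph{policy} on the training set, the \emph{target}, and the moment of the target are
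\[
\pi(\theta)=\big(\nabla\Omega_i^*(Y_i^\top\theta_i)\big)_i,\qquad
q_b(\theta)=\big(\nabla\Omega_i^*(Y_i^\top(\theta_i-b_i)-g_i)\big)_i,\qquad
\mu_b(\theta)=Yq_b(\theta).
\]
Define also
\[
\ell(\theta;p)=\sum_i\calL_{\Omega_i}(Y_i^\top\theta_i;p_i),\qquad
S_b(\theta)=\sum_i\Big[\Omega_i^*(Y_i^\top\theta_i)-\Omega_i^*\big(Y_i^\top(\theta_i-b_i)-g_i\big)\Big].
\]
Expanding the losses gives, for every $p\in\Delta_\otimes$,
\begin{equation}\label{eq:surrogate}
\langle g,p\rangle+\langle b,Yp\rangle+\ell(\theta;p)=S_b(\theta)+D\big(p,q_b(\theta)\big).
\end{equation}
Up to the factor $\kappa/N$, the left-hand side is the surrogate of \cite{BPLP} for the tilted costs. Its minimum in $p$ is $S_b(\theta)$, attained at $q_b(\theta)$. The function $S_b$ is bounded, since $|S_b|\le\sum_i\|g_i+Y_i^\top b_i\|_\infty$.

\paragraph{Iterations.}
Fix $\rho\in(0,1]$. Given $\theta^{(t)}\in\Theta$, the decomposition step returns $p^{(t)}\in\Delta_\otimes$, which is $q_b(\theta^{(t)})$ or an estimate of it. The coordination step returns any $\theta^{(t+1)}\in\Theta$ such that
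\begin{equation}\label{eq:coord}
\ell(\theta^{(t)};p^{(t)})-\ell(\theta^{(t+1)};p^{(t)})\ \ge\ \rho\Big[\ell(\theta^{(t)};p^{(t)})-\inf_{\Theta}\ell(\cdot\,;p^{(t)})\Big]-\eta_t,
\end{equation}
where $\eta_t\ge0$ is an error. This condition involves $p^{(t)}$ only through its moment $Yp^{(t)}$. If $\rho<1$, it can be met even when the infimum is not attained. The \emph{exact scheme} analyzed in \cite{BPLP} has $p^{(t)}=q_b(\theta^{(t)})$, $\rho=1$ and $\eta_t=0$. We measure stationarity by the \emph{coordination gap}
\[
\delta_b(\theta)=\ell\big(\theta;q_b(\theta)\big)-\inf_{\Theta}\ell\big(\cdot\,;q_b(\theta)\big),\qquad\theta\in\Theta,
\]
whose zeros are the fixed points of the exact scheme.

\subsection{A global error bound}

\begin{theorem}\label{thm:eb}
There is a closed Lebesgue-null set $\calN\subset\bbR^d$ with the following property. For every $b\notin\calN$, there exist $C_b\ge2$ and finitely many triples $(v^j,\pi^j,q^j)\in\bbR\times\Delta_\otimes\times\Delta_\otimes$, $j\in[J]$, with pairwise distinct values $v^j$, such that
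\[
\min_{j\in[J]}\calE_j(\theta)\le C_b\,\delta_b(\theta)\qquad\text{for all }\theta\in\Theta,
\]
where $\calE_j(\theta):=|S_b(\theta)-v^j|+\|\pi(\theta)-\pi^j\|^2+\|q_b(\theta)-q^j\|^2$.
\end{theorem}

The proof is in Appendix~\ref{app:eb}. The policies $\pi^j$ may have zero entries, in which case they are approached only as $\theta$ tends to infinity. This is what allows us to treat the two regimes together.

\subsection{Linear convergence in both regimes}

We call the model \emph{linear} if $\calW$ is a Euclidean space and $\theta=\phi^\top w$ for a matrix $\phi$. The identifiable part $\bar w$ of $w$ is then its component orthogonal to the directions that leave $\pi(\phi^\top w)$ unchanged.

\begin{theorem}\label{thm:main}
Let $b\notin\calN$ and $\lambda=1-\rho/C_b$. Let $(\theta^{(t)})$ satisfy \eqref{eq:coord} with $p^{(t)}=q_b(\theta^{(t)})$ and $\eta_t=0$, from any starting point in $\Theta$. There is $j\in[J]$ for which the following hold.
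\begin{enumerate}
\item \textbf{Linear rate.} $\calE_j(\theta^{(t)})+\delta_b(\theta^{(t)})=\calO(\lambda^t)$.
\item \textbf{Uniform complexity.} For every $\eta\in(0,1/2]$, at most $C\log(1/\eta)$ indices $t$ satisfy $\delta_b(\theta^{(t)})>\eta$. The constant $C$ depends neither on $\eta$ nor on the trajectory.
\item \textbf{Superlinear rate.} If $\rho=1$, every $\Omega_i$ is a sparse perturbation, and $\pi^j$ is deterministic, then $S_b(\theta^{(t+1)})-v^j=o\big(S_b(\theta^{(t)})-v^j\big)$.
\item \textbf{Stationarity.} Suppose that $\rho=1$ and the model is linear. Consider the instance in which each $\calY_i$ is replaced by the support of $\pi^j_i$. Then $\pi^j$ is the policy at a stationary point $w^*$ of the surrogate of this instance. If all supports are full, then $\|\bar w^{(t)}-\bar w^*\|^2=\calO(\lambda^t)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In Point~4, full supports correspond to the confined regime of \cite{BPLP}, and all other supports to the escape regime.

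\begin{remark}
Given any instance and any $\sigma>0$, draw $b$ from a density on $\{b\colon|\kappa\langle b_i,y\rangle|\le\sigma\text{ for all }i,y\}$. The empirical cost of every policy changes by at most $\sigma$. With probability one, Theorem~\ref{thm:main} applies to all starting points simultaneously.
\end{remark}

The next two examples show that the linear rate is the right order for the negentropy, and that the set $\calN$ cannot be removed.

\begin{example}[Escape for almost every tilt]
Take $N=1$, $\calY_1=\{0,1\}$, $\theta=w$ and $g=0$. The exact scheme is $w^{(t+1)}=w^{(t)}-b$, so it escapes whenever $b\ne0$. For $b>0$, the value $S_b(w^{(t)})$ is of order $e^{-bt}$ with the negentropy. It equals $\exp\big(-(1+o(1))b^2t^2/(2\varepsilon^2)\big)$ with the sparse perturbation.
\end{example}

\begin{example}[Slow convergence without a tilt]\label{ex:slow}
Let $k\ge2$ and $P(u)=\sum_{l=0}^{2k}u^l$. Take $N=1$, the negentropy, the canonical basis of $\bbR^{2k+1}$ as $\calY_1$, and $\theta=(lw)_{0\le l\le2k}$. The polynomial $P(u)-4^{-k}(u-1)^{2k}$ has positive coefficients; define $g$ by writing them as $e^{-g_l}$. As a function of $w$,
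\[
S_0(w)=-\log\Big(1-\frac{(e^w-1)^{2k}}{4^kP(e^w)}\Big)=cw^{2k}+\calO(w^{2k+1}),\qquad c>0.
\]
With $f(w)=\log P(e^w)$, the exact scheme reads $f'(w^{(t+1)})=f'(w^{(t)})-S_0'(w^{(t)})$. Since $f''(0)>0$, it maps $w$ to $w-c'w^{2k-1}+\calO(w^{2k})$ with $c'>0$. For small $w^{(0)}>0$, the iterates decrease to $0$ and the increments of $(w^{(t)})^{2-2k}$ tend to $(2k-2)c'$. Hence $S_0(w^{(t)})$ is of order $t^{-k/(k-1)}$, and no rate $\calO(t^{-1-\alpha})$ with a fixed $\alpha>0$ holds for all instances.
\end{example}

\subsection{Monte Carlo targets and stochastic gradients}

With the sparse perturbation, one oracle call produces a sample from the $i$-th component of $q_b(\theta)$: it minimizes $c(x_i,y,\xi_i)-\kappa\langle\theta_i-b_i+\varepsilon\bfZ,y\rangle$ over $\calY_i$. In the \emph{sampled scheme}, $p_i^{(t)}$ is the empirical distribution of $n_t$ samples from the $i$-th component of $q_b(\theta^{(t)})$. All samples of iteration $t$ are independent given the past, and $\theta^{(t+1)}$ and $\eta_t$ may be random.

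\begin{theorem}\label{thm:mc}
Let $b\notin\calN$ and $1-\rho/(4C_b)<\beta<1$. If $1/n_t+\bbE[\eta_t]=\calO(\beta^t)$ in the sampled scheme, then almost surely there is $j\in[J]$ with $\calE_j(\theta^{(t)})=\calO(t^2\beta^t)$.
\end{theorem}

A schedule that satisfies the hypothesis for some $\beta$ satisfies it for all larger $\beta$. Every geometric schedule therefore gives linear convergence, and $C_b$ need not be known. For $n_t=\lceil\beta^{-t}\rceil$ with $\beta$ as in the theorem, the error after $T$ samples in total is $\calO(T^{-1}\log^2T)$.

\begin{proposition}\label{prop:sgd}
Consider a linear model with the sparse perturbation. Given $p\in\Delta_\otimes$ and $K\ge4$, let $u_0=0$ and $u_{k+1}=u_k-K^{-1/2}\phi(\hat y_k-Yp)$, where the $i$-th component of $\hat y_k$ maximizes $\langle(\phi^\top u_k)_i+\varepsilon\bfZ_{k,i},y\rangle$ over $\calY_i$, with independent standard Gaussian vectors $\bfZ_{k,i}$. The average $w$ of $u_0,\dots,u_{K-1}$ satisfies
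\[
\bbE\big[\ell(\phi^\top w;p)\big]-\inf_\Theta\ell(\cdot\,;p)\le CK^{-1/2}\log^2K,
\]
where $C$ depends neither on $p$ nor on $K$.
\end{proposition}

Uniformity in $p$ matters because the loss may have no minimizer for an empirical target. Taking $K=\lceil(t+2)^4\beta^{-2t}\rceil$ and $n_t=\lceil\beta^{-t}\rceil$ at iteration $t$ gives an algorithm that uses only oracle calls and satisfies Theorem~\ref{thm:mc} with $\rho=1$. Its error after $T$ calls in total is almost surely $\calO(T^{-1/2}\log^4T)$. Both results are proved in Appendix~\ref{app:mc}.

\section{New results on the regularizations}\label{sec:structured}

The proofs of Section~\ref{sec:main} use three properties of the regularizations, established in Appendix~\ref{app:structured}.

\subsection{Comparing the sparse perturbation with the negentropy}

In this subsection, $\Omega$ is the sparse perturbation on the vertex set $\calY$ of a single polytope.

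\begin{proposition}\label{prop:definable}
The function $\Omega^*$ is definable and of class $C^2$ on $\bbR^\calY$.
\end{proposition}

The strong convexity of $\Omega$ proved in \cite[Proposition~13]{BPLP} bounds $D$ from below. We need an upper bound that is accurate near the boundary of the simplex. Let $\Phi$ be the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$. For $\alpha\in(0,1/2]$, set
\[
\Lambda(\alpha)=\varepsilon\,|\calY|\diam(\calY)\,\alpha/I(\alpha).
\]
Note that $\Lambda(\alpha)\to0$ as $\alpha\to0$.

\begin{theorem}\label{thm:kl}
Let $p,q\in\Delta^\calY$, where $q$ has positive entries. Then $D(p,q)\le\Lambda(1/2)\KL(p\|q)$. If $p$ and $q$ both give mass at least $1-\alpha$ to the same point, then $D(p,q)\le\Lambda(\alpha)\KL(p\|q)$.
\end{theorem}

The first bound says that the sparse perturbation is smooth relative to the negentropy, in the sense of \cite{BBT}. The second is responsible for the superlinear rate. From now on, $\Lambda>0$ is a constant such that $D\le\Lambda\KL$ on $\Delta_\otimes$.

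\subsection{Behavior near a face}

For $\mu^*\in\calC$, let $Q_i$ be the vertex set of the smallest face of $\calC_i$ containing $\mu_i^*$. Let $\Pi$ be the orthogonal projection onto the product of the direction spaces of these faces. The \emph{restricted instance} has $Q_i$ in place of $\calY_i$. Faces of polytopes are exposed, so there is $h\in\bbR^d$, depending only on the sets $Q_i$, such that
\begin{equation}\label{eq:normal}
\langle h_i,y-\mu_i^*\rangle=0\ \text{ for }y\in Q_i,\qquad \langle h_i,y-\mu_i^*\rangle\ge1\ \text{ for }y\in\calY_i\setminus Q_i.
\end{equation}
The mass that $q\in\Delta_\otimes$ puts outside the faces therefore satisfies
\begin{equation}\label{eq:mass}
m(q;\mu^*):=\sum_i\sum_{y\notin Q_i}q_{iy}\ \le\ \langle h,Yq-\mu^*\rangle.
\end{equation}

\begin{proposition}\label{prop:face}
For each $\mu^*\in\calC$, there are $z^*$ in the range of $\Pi$ and $q^*\in\Delta_\otimes$ with supports $Q_i$ such that the following holds. For every $b$, there are $\pi^*\in\Delta_\otimes$ with supports $Q_i$ and a constant $C$ such that, for all $\theta\in\bbR^d$,
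\[
\|q_b(\theta)-q^*\|\le C\|\mu_b(\theta)-\mu^*\|,\qquad
\|\pi(\theta)-\pi^*\|^2\le C\big(\|\mu_b(\theta)-\mu^*\|^2+m(q_b(\theta);\mu^*)\big).
\]
Moreover, $\|\Pi(\theta-b)-z^*\|\le C\|\mu_b(\theta)-\mu^*\|$ whenever the right-hand side is small enough. Finally, $\pi^*$ and $q^*$ are the policy and the target of the restricted instance at every $\theta$ with $\Pi(\theta-b)=z^*$.
\end{proposition}

\section{Conclusion and perspectives}\label{sec:conclusion}

After an arbitrarily small random tilt, the primal-dual algorithm converges linearly to one of finitely many policies, and divergence of the parameters does not slow it down. The results have several limits. The constant $C_b$ comes from an argument by contradiction and is not explicit; bounding it in terms of the size of the tilt is a natural next question. The limit policy need not be optimal. For a neural network, condition~\eqref{eq:coord} asks for a fixed fraction of the best possible decrease, which is weaker than exact minimization but is not guaranteed by local training. Finally, we treat the two regularizations used in \cite{BPLP}, whereas the sublinear bound there is stated for an abstract class containing them.

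\appendix

\section{Definable families}\label{app:definable}

\emph{Definable} always refers to the Pfaffian closure of $\bbR_{\mathrm{an}}$, the real field with restricted analytic functions. This structure contains $\exp$ and $\log$. We use three known facts about it.
\begin{itemize}
\item[(O1)] It is o-minimal \cite{Speissegger}, which has the following consequences \cite{vdD}. Sets described by first-order formulas in definable data are definable. A definable subset of $\bbR$ is a finite union of points and intervals. A definable function of $r>0$ is monotone near $0$. Definable choice and $C^2$ cell decomposition hold. The closure of a definable set with empty interior is Lebesgue-null.
\item[(O2)] A $C^2$ function on an open cell whose gradient is definable is itself definable. Indeed, its graph is a Rolle leaf of a definable $C^1$ one-form \cite{Speissegger}.
\item[(O3)] The structure is levelled, hence exponentially bounded \cite{LMS}: every definable function of one variable is bounded near $+\infty$ by some iterate $\exp_l$ of the exponential.
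\end{itemize}

A \emph{family} is a definable map on $B\times(0,r_0)$, where $B$ is a non-empty open box in a Euclidean space. Its arguments are written $(\omega,r)$, and all limits are taken as $r\to0$. It is \emph{pointwise bounded} if it stays bounded as $r\to0$ for each $\omega$. \emph{Shrinking} means passing to a non-empty open sub-box and decreasing $r_0$.

\begin{lem}\label{lem:shrink}
Let $f$ be a real-valued family. After shrinking, the following hold.
\begin{enumerate}
\item $f$ is $C^1$, and each partial derivative is everywhere positive, everywhere negative, or identically zero.
\item If $f$ is pointwise bounded, then $f(\cdot,r)$ converges uniformly to a $C^2$ function with bounded first and second derivatives. This function is identically zero or bounded away from zero.
\item If $f>0$ and $f\to0$ pointwise, there is a family $\varsigma$ with $f(\omega,\varsigma(\omega,r))=r$ and $\varsigma\to0$ pointwise.
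\end{enumerate}
\end{lem}

\begin{proof}
Take a cell decomposition adapted to $f$ and to the signs of its partial derivatives. Above an open cell of $B$, the lowest cell has the form $\{0<r<\psi(\omega)\}$ with $\psi$ continuous and positive. Restricting to a box with compact closure in the base gives Point~1.

In Point~2, the pointwise limit exists by monotonicity and is definable. It is $C^2$ and has constant sign on some compact box with non-empty interior. Dini's theorem gives uniform convergence on this box.

In Point~3, $f$ is strictly increasing in $r$ by Point~1. On a compact sub-box, its inverse in $r$ is defined below $\min_\omega f(\omega,r_0/2)>0$.
\end{proof}

The divergence $\kl(u,u')$ can be large even if $u$ and $u'$ are both small. Fact (O3) excludes this within a family.

\begin{lem}\label{lem:kl}
\begin{enumerate}
\item Let $u$ be a positive, bounded, definable function on $(0,r_0)$, and let $\tau>0$. Then $\kl(u(r),\tau u(\tau r))$ is bounded as $r\to0$, and it tends to $0$ if $u$ does.
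\item Let $u$ be a positive, pointwise bounded family. After shrinking,
\[
\kl\big(u(\omega,r),u(\omega',r)\big)\le C\|\omega-\omega'\|^2+o(1)\qquad\text{uniformly in }\omega,\omega'\in B.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We use the bound $\kl(u,u')\le u\log(1/u')+u'$, valid for $u\le1$.

\emph{Point 1.} The claim is clear if $u$ has a positive limit. Otherwise $U=1/u$ increases to $+\infty$ as $r$ decreases to $0$, and it suffices to show that $\log U(\tau r)/U(r)\to0$. For $\tau\ge1$ this follows from $U(\tau r)\le U(r)$. Suppose that it fails for some $\tau<1$. By (O1), $U(\tau r)\ge\exp(cU(r))$ for some $c>0$ and all $r\le r_1$. The sequence $U_k=U(\tau^kr_1)$ tends to infinity, so it satisfies $U_{k+2}\ge\exp(U_k)$ for large $k$. It therefore eventually exceeds $\exp_l(\tau^{-k}/r_1)$ for every fixed $l$. This contradicts (O3) for $x\mapsto U(1/x)$.

\emph{Point 2.} Apply Lemma~\ref{lem:shrink}. If the limit of $u$ is bounded away from zero, use its Lipschitz continuity and $\kl(u,u')\le(u-u')^2/u'$.

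Otherwise $u\to0$ uniformly. After reflecting some coordinates, $u$ is non-increasing in each coordinate of $\omega$. Choose a segment $\omega_s=\omega_0+s\one$, $0\le s\le s_0$, in $B$, and put $U_s=1/u(\omega_s,\cdot)$. If $\log U_{s'}/U_s\to0$ for some $s<s'$, we shrink to the box with opposite corners $\omega_s$ and $\omega_{s'}$. On this box $u(\omega,r)\log(1/u(\omega',r))\le\log U_{s'}(r)/U_s(r)$ for small $r$, and we are done.

If there is no such pair, then for all $s<s'$ there is $c>0$ with $U_{s'}\ge\exp(cU_s)$ near $r=0$. Inserting the midpoint of $[s,s']$ gives $U_{s'}\ge\exp(U_s)$ near $0$. Dividing $[0,s_0]$ into $l$ pieces then gives $U_{s_0}\ge\exp_l(U_0)$ near $0$, for every $l$. This contradicts (O3) for $U_{s_0}\circ U_0^{-1}$.
\end{proof}

\section{Proofs for Section~\ref{sec:structured}}\label{app:structured}

\begin{proof}[Proof of Proposition~\ref{prop:definable}]
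For fixed vectors $a_1,\dots,a_k$, let $P(u)=\bbP(\langle a_l,\bfZ\rangle\le u_l\text{ for all }l)$, $u\in\bbR^k$. This function is continuous if no $a_l$ is zero. We show by induction on $k$ that $P$ is always definable, and that it is $C^1$ if the $a_l$ are non-zero and pairwise non-parallel. The case $k=0$ is trivial.

A zero vector contributes a factor $\one\{u_l\ge0\}$. Two positively proportional vectors give a single constraint, whose right-hand side is a minimum. Two negatively proportional vectors confine one linear form to an interval, so $P$ is the positive part of a difference of two values of a function with $k-1$ constraints. In these three cases the induction hypothesis applies.

In the remaining case, fix $j$ and write $a_l=\alpha_la_j+a_l'$ with $0\ne a_l'\perp a_j$ for $l\ne j$. Let $P_j$ be the function associated with the $k-1$ vectors $a_l'$, and $f_j$ the density of $\langle a_j,\bfZ\rangle$. By independence,
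\[
P(u)=\int_{-\infty}^{u_j}f_j(x)\,P_j\big((u_l-\alpha_lx)_{l\ne j}\big)\,dx .
\]
Thus $\partial_jP(u)=f_j(u_j)P_j((u_l-\alpha_lu_j)_{l\ne j})$ is continuous and definable, and $P$ is $C^1$. Its gradient is $C^1$ on finitely many open cells with dense union. By (O2), $P$ is definable on these cells, and by continuity it is definable on $\bbR^k$.

By \cite[Theorem~12]{BPLP}, $\nabla\Omega^*(s)$ is the law of the almost surely unique maximizer of $s_y+\varepsilon\langle\bfZ,y\rangle$. Hence
\[
\partial_y\Omega^*(s)=\bbP\big(\varepsilon\langle y'-y,\bfZ\rangle\le s_y-s_{y'}\text{ for all }y'\ne y\big).
\]
No three vertices of a polytope are collinear, so the vectors $y'-y$ are pairwise non-parallel. Therefore $\nabla\Omega^*$ is $C^1$ and definable, and $\Omega^*$ is definable by (O2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
We may assume $|\calY|\ge2$. Let $K$ be the whole simplex with $\alpha=1/2$ for the first bound, and the set $\{q\colon q_{y_0}\ge1-\alpha\}$ for the second. In both cases $K$ is convex, and $\min(q(A),1-q(A))\le\alpha$ for all $q\in K$ and $A\subset\calY$. Let $q=\nabla\Omega^*(s)\in K$ and $H=\nabla^2\Omega^*(s)$.

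\emph{Step 1: $H$ is a graph Laplacian.} Adding a constant to $s$ does not change $q$, and raising one score cannot raise the probability of another point. Hence $H\one=0$ and $H_{yy'}\le0$ for $y\ne y'$, so that
\begin{equation}\label{eq:laplacian}
f^\top Hf=\sum_{\{y,y'\}}|H_{yy'}|\,(f_y-f_{y'})^2\qquad\text{for }f\in\bbR^\calY.
\end{equation}

\emph{Step 2: cuts.} Let $\emptyset\ne A\subsetneq\calY$ and $L=\varepsilon\diam(\calY)$. The function
\[
\psi(z)=\max_{y\in A}\min_{y'\notin A}\big(s_y-s_{y'}+\varepsilon\langle z,y-y'\rangle\big)
\]
is $L$-Lipschitz. For $u\ge0$, the mass of $A$ under $\nabla\Omega^*(s+u\one_A)$ is $\bbP(\psi(\bfZ)\ge-u)$, and $\{\psi\ge-u\}$ contains the $(u/L)$-neighborhood of $\{\psi\ge0\}$. The Gaussian isoperimetric inequality \cite{Borell} states that the $r$-neighborhood of a set of Gaussian measure $x$ has measure at least $\Phi(\Phi^{-1}(x)+r)$. Differentiating at $u=0$ gives $\one_A^\top H\one_A\ge I(q(A))/L$. The function $I$ is concave, symmetric about $1/2$, and vanishes at $0$. Thus
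\begin{equation}\label{eq:cut}
\one_A^\top H\one_A\ \ge\ \frac{I(\alpha)}{\alpha L}\min\big(q(A),1-q(A)\big)\ \ge\ \frac{I(\alpha)}{\alpha L}\Var_q(\one_A).
\end{equation}

\emph{Step 3: level sets.} As in the proof of Cheeger's inequality, write $f=(\min f)\one+\sum_lc_l\one_{A_l}$ with $c_l\ge0$ and fewer than $|\calY|$ nested sets $A_l$. For a given pair $y,y'$, no two of the differences $\one_{A_l}(y)-\one_{A_l}(y')$ have opposite signs. By \eqref{eq:laplacian}, \eqref{eq:cut} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:poincare}
f^\top Hf\ \ge\ \sum_lc_l^2\,\one_{A_l}^\top H\one_{A_l}\ \ge\ \frac{I(\alpha)}{\alpha L}\sum_l\Var_q(c_l\one_{A_l})\ \ge\ \frac{\Var_q(f)}{\Lambda(\alpha)}.
\end{equation}

\emph{Step 4: duality.} In particular, $H$ is positive definite on $\one^\perp$. So $\Omega$ is $C^2$ on the relative interior of the simplex, and its Hessian is the inverse of $H$ on $\one^\perp$. For $u\perp\one$ we have $\langle f,u\rangle^2\le\Var_q(f)\sum_yu_y^2/q_y$, and hence
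\[
\nabla^2\Omega(q)[u,u]=\sup_f\big\{2\langle f,u\rangle-f^\top Hf\big\}\le\Lambda(\alpha)\sum_yu_y^2/q_y .
\]
The last sum is the Hessian form of the negentropy. Taylor's formula along the segment $[q,p]\subset K$ gives the result when $p$ has positive entries. Lower semicontinuity of $\Omega$ extends it to every $p\in K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:face}]
It suffices to treat one scenario, and we drop its index. Put $z=\theta-b$. Then $q=q_b(\theta)$, $\mu=Yq$ and $m=m(q;\mu^*)$ depend only on $z$. Both regularizations satisfy $\Omega^*(s)=\bbE[\max_y(s_y+\bfX_y)]$ for a centered noise $\bfX$: take independent centered Gumbel variables, or $\bfX_y=\varepsilon\langle\bfZ,y\rangle$. The gradient is the law of the maximizer.

Let $q^Q(z)$ be the target of the restricted instance. Using the same noise for both instances, the two maximizers agree whenever the unrestricted one lies in $Q$. Hence $\|q-q^Q(z)\|_1\le2m$. By \eqref{eq:mass},
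\begin{equation}\label{eq:coupling}
\|q-q^Q(z)\|+\|Yq^Q(z)-\mu^*\|\le C\|\mu-\mu^*\|.
\end{equation}

Let $V$ be the range of $\Pi$. The map $q^Q$ is $C^1$, depends only on $\Pi z$, and its values have support $Q$. On $V$, consider
\[
G(z)=\bbE\Big[\max_{y\in Q}\big(\langle z,y-\mu^*\rangle-g_y+\bfX_y\big)\Big],\qquad\nabla G(z)=Yq^Q(z)-\mu^*.
\]
This function is coercive, because $\mu^*$ is in the relative interior of $\conv Q$. Its Hessian is at least a positive multiple of the covariance matrix of $y\sim q^Q(z)$: there is equality for the negentropy, and \eqref{eq:poincare} applies to the sparse perturbation on $Q$. The Hessian is thus positive definite on $V$. Let $z^*$ be the minimizer of $G$ and $q^*=q^Q(z^*)$; neither depends on $b$. The map $\nabla G$ is injective and has a $C^1$ inverse near $0$. Together with \eqref{eq:coupling}, this gives the bounds on $\|\Pi z-z^*\|$ and $\|q-q^*\|$ when $\|\mu-\mu^*\|$ is small.

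Let $\pi^*$ be the policy of the restricted instance at $z^*+b$, and $m'$ the mass of $\pi(\theta)$ outside $Q$. The same coupling gives $\|\pi(\theta)-\pi^*\|\le2m'+C\|\mu-\mu^*\|$ when $\|\mu-\mu^*\|$ is small. We claim that $m'\le C\sqrt m$. The scores of $\pi(\theta)$ and $q$ differ by $g+Y^\top b$; let $u=2\|g+Y^\top b\|_\infty$. For the negentropy, $m'\le e^um$. For the sparse perturbation, let $A$ be the set of values of $\bfZ$ for which the maximizer defining $q$ is outside $Q$, and let $a=uh/\varepsilon$. By \eqref{eq:normal}, translating $\bfZ$ by $a$ favors each point outside $Q$ by at least $u$ relative to each point of $Q$. Therefore
\[
m'\le\bbP(\bfZ+a\in A)=\bbE\big[\one_A(\bfZ)\,e^{\langle a,\bfZ\rangle-\|a\|^2/2}\big]\le e^{\|a\|^2/2}\sqrt m,
\]
by the Cauchy--Schwarz inequality. Finally, when $\|\mu-\mu^*\|$ is bounded away from zero, the bounds on $q$ and $\pi(\theta)$ hold after increasing $C$.
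\end{proof}

\section{Proofs of the error bound and of convergence}

Subtracting two instances of \eqref{eq:surrogate} gives, for all $p\in\Delta_\otimes$ and all $\theta,\theta',b,b'$,
\begin{equation}\label{eq:identity}
\ell(\theta;p)-\ell(\theta';p)=S_b(\theta)-S_{b'}(\theta')+\langle Yp,b'-b\rangle+D\big(p,q_b(\theta)\big)-D\big(p,q_{b'}(\theta')\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:eb}}\label{app:eb}

\paragraph{Proof strategy.}
The left-hand side of \eqref{eq:identity} does not involve the tilts. A point that is nearly stationary for a tilt $b'$ can therefore serve as a candidate in the coordination step for another tilt $b$. If the error bound failed on an open set of tilts, the counterexamples would form a definable family. We show that one member of this family, used as a candidate at another, achieves a decrease that the counterexample forbids.

In view of the sampled scheme, we prove the bound for a smaller gap. Let $\mathrm{V}_q(u)=\sum_i\Var_{y\sim q_i}\langle u_i,y\rangle$, and define
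\begin{align*}
\Gamma(b,\theta;b',\theta')&=S_b(\theta)-S_{b'}(\theta')+\langle\mu_b(\theta),b'-b\rangle\\
&\qquad-2\Lambda\KL\big(q_b(\theta)\|q_{b'}(\theta')\big)-\mathrm{V}_{q_b(\theta)}(b'-b),\\
\tdelta_b(\theta)&=\sup\big\{\Gamma(b,\theta;b',\theta')\colon b'\in\bbR^d,\ \theta'\in\Theta\big\}.
\end{align*}
For $\theta\in\Theta$,
\begin{equation}\label{eq:gaps}
0\le\tdelta_b(\theta)\le\delta_b(\theta)\le S_b(\theta)-\inf_\Theta S_b.
\end{equation}
The first inequality follows by choosing $(b',\theta')=(b,\theta)$. The other two follow from \eqref{eq:identity} with $p=q_b(\theta)$, using $D\le\Lambda\KL$ for the second and $b'=b$ for the third.

Let $\calZ_b\subset\calC\times\bbR$ be the set of limits of $(\mu_b(\theta^k),S_b(\theta^k))$ along sequences in $\Theta$ with $\tdelta_b(\theta^k)\to0$. It is non-empty by \eqref{eq:gaps} and compactness. By Proposition~\ref{prop:definable}, all these objects are definable, jointly with $b$.

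\begin{lem}\label{lem:envelope}
Let $\omega\mapsto b(\omega)$ be either a constant map or the identity on an open box $B$. Let $\omega\mapsto(\mu^*(\omega),v(\omega))\in\calZ_{b(\omega)}$ be definable. After shrinking, $v$ is $C^2$ with bounded first and second derivatives. Moreover, $\nabla v=0$ in the constant case, and $\nabla v=\mu^*$ in the identity case.
\end{lem}

\begin{proof}
Definable choice gives a family $\theta(\omega,r)\in\Theta$ along which $(\mu_{b(\omega)},S_{b(\omega)},\tdelta_{b(\omega)})$ is within $r$ of $(\mu^*(\omega),v(\omega),0)$. The regularity of $v$ follows from Lemma~\ref{lem:shrink}.2. Apply Lemma~\ref{lem:kl}.2 to each coordinate of $q_{b(\omega)}(\theta(\omega,r))$, and let $r\to0$ in
\[
\Gamma\big(b(\omega),\theta(\omega,r);b(\omega'),\theta(\omega',r)\big)\le\tdelta_{b(\omega)}\big(\theta(\omega,r)\big).
\]
We obtain $v(\omega)-v(\omega')+\langle\mu^*(\omega),b(\omega')-b(\omega)\rangle\le C\|\omega'-\omega\|^2$ for all $\omega,\omega'\in B$. The derivative of the left-hand side in $\omega'$ must therefore vanish at $\omega'=\omega$.
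\end{proof}

\paragraph{Step 1: $\calZ_b$ is generically finite.}
Fix $b$. If the set of values $v$ occurring in $\calZ_b$ were infinite, it would contain an interval. Definable choice would then give a selection with $v(\omega)=\omega$, contradicting the constant case of Lemma~\ref{lem:envelope}. So there are finitely many values.

Let $\calN_1$ be the set of $b$ for which two distinct elements of $\calZ_b$ have the same value. If $\calN_1$ contained a box, we could definably select $(\mu^1(b),v(b))\ne(\mu^2(b),v(b))$ in $\calZ_b$. Lemma~\ref{lem:envelope} would give $\mu^1=\nabla v=\mu^2$ on a smaller box. Thus $\calN_1$ has empty interior. For $b\notin\calN_1$, the set $\calZ_b$ is finite and its elements have distinct values.

\paragraph{Step 2: the local bound is generic.}
Given $b$, a pair $(\mu^*,v)\in\calZ_b$ and $\theta\in\Theta$, put
\[
e=S_b(\theta)-v,\qquad a=\|\mu_b(\theta)-\mu^*\|^2+m\big(q_b(\theta);\mu^*\big),\qquad E=|e|+a.
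\]
Let $\calN_2$ be the set of $b$ for which some pair in $\calZ_b$ has the following property: for every $r>0$, there is $\theta\in\Theta$ with $0<E<r$ and $\tdelta_b(\theta)<rE$. This set is definable. We claim that it has empty interior.

Suppose that it contains a box $B$. Definable choice gives pairs $(\mu^*(b),v(b))\in\calZ_b$ and a family $\theta(b,r)\in\Theta$. We regard $q,\mu,m,e,a,E,\tdelta$ as functions of $(b,r)$ along this family. For each $b\in B$,
\begin{equation}\label{eq:bad}
E>0,\qquad E\to0,\qquad\tdelta=o(E).
\end{equation}
After shrinking, we may assume the following.
\begin{itemize}
\item The sets $Q_i$ associated with $\mu^*(b)$ do not depend on $b$.
\item $v$ is $C^2$ with bounded derivatives, and $\nabla v=\mu^*$ (Lemma~\ref{lem:envelope}).
\item $q^*(b):=\lim_{r\to0}q(b,r)$ is Lipschitz (Lemma~\ref{lem:shrink}.2). By Proposition~\ref{prop:face}, it depends on $b$ only through $\mu^*(b)$, its supports are the $Q_i$, and $\|q-q^*\|^2=\calO(a)$ for each $b$.
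\item Each of $a/E$ and $|e|/E$ converges uniformly, to zero or to a function bounded away from zero, and $e$ is continuous.
\end{itemize}
By Lemma~\ref{lem:shrink}.3, we may change the variable $r$ so that a chosen positive family tending to $0$ becomes equal to $r$. This preserves \eqref{eq:bad} and all pointwise limits.

\smallskip
\emph{Case 1: $a/E\to0$.} Then $e$ does not vanish for small $r$. Change variable so that $e=\sigma r$ with $\sigma\in\{-1,1\}$, and fix $b$. We have $a=o(r)$ and $\tdelta=o(r)$. Let $\tau=2^{-\sigma}$, so that $e(b,r)-e(b,\tau r)\ge r/2$. We show that $\KL(q(b,r)\|q(b,\tau r))=o(r)$, one coordinate at a time. For $y\in Q_i$, both entries are within $o(\sqrt r)$ of $q^*_{iy}(b)>0$, so the term is $o(r)$. For $y\notin Q_i$, write $q_{iy}(b,r)=ru(r)$ with $u\to0$. The term equals $r\kl(u(r),\tau u(\tau r))$, which is $o(r)$ by Lemma~\ref{lem:kl}.1. The candidate $(b,\theta(b,\tau r))$ thus gives $\tdelta\ge r/2-o(r)$, a contradiction.

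\smallskip
\emph{Case 2: the limit of $a/E$ is positive.} If $|e|/E\to0$, change variable so that $a=r$. Otherwise, change variable so that $|e|=r$. In both situations, for each $b$, the ratio $a/r$ has a finite positive limit and $\tdelta=o(r)$. Moreover, $e/r$ tends to a constant in $\{-1,0,1\}$ that does not depend on $b$.

Apply Lemma~\ref{lem:shrink}.2 to $e/r$ and to the coordinates of $(q-q^*)/\sqrt r$. Apply Lemma~\ref{lem:kl}.2 to $q_{iy}/r$ for each $i$ and $y\notin Q_i$. All these families are pointwise bounded. Now fix $b$ in the resulting box, and set
\[
\zeta=\lim_{r\to0}\frac{\mu(b,r)-\mu^*(b)}{\sqrt r},\qquad a_0=\lim_{r\to0}\frac{a(b,r)}{r}=\|\zeta\|^2+\lim_{r\to0}\frac{m(b,r)}{r}>0.
\]

Let $h$ be as in \eqref{eq:normal}. The function $\langle h,\nabla v\rangle=\langle h,\mu^*\rangle$ is constant on $B$. Since the Hessian of $v$ is symmetric, the derivative of $\mu^*=\nabla v$ in the direction $h$ is zero. Hence, along this direction, $\mu^*$ and $q^*$ are constant and $v$ is affine. For a small fixed $\tau>0$, we take the candidate
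\[
b'=b+\tau h+\tau\sqrt r\,\zeta,\qquad\theta'=\theta(b',r).
\]
Here $b'\in B$ for small $r$. Below, $C$ depends neither on $\tau$ nor on $r$, and $o(\cdot)$ refers to $r\to0$ with $\tau$ fixed. Expanding $v$ and $q^*$ around $b+\tau h$ gives
\begin{equation}\label{eq:expand}
\big|v(b')-v(b)-\langle\mu^*(b),b'-b\rangle\big|\le C\tau^2r,\qquad\|q^*(b')-q^*(b)\|\le C\tau\sqrt r.
\end{equation}

We now estimate the terms of $\Gamma$. Since $e/r$ converges uniformly to a constant, $e(b,r)-e(b',r)=o(r)$. By \eqref{eq:expand} and \eqref{eq:mass},
\begin{align*}
S_b(\theta(b,r))-S_{b'}(\theta')+\langle\mu(b,r),b'-b\rangle
&\ge\langle\mu(b,r)-\mu^*(b),b'-b\rangle-C\tau^2r-o(r)\\
&\ge\tau\,m(b,r)+\tau r\|\zeta\|^2-C\tau^2r-o(r)\\
&=\tau a_0r-C\tau^2r-o(r).
\end{align*}
Next, the uniform limit of $(q-q^*)/\sqrt r$ is Lipschitz, and $\|b'-b\|\le C\tau$. With \eqref{eq:expand}, this yields $\|q(b',r)-q(b,r)\|\le C\tau\sqrt r+o(\sqrt r)$. The coordinates with $y\in Q_i$ have positive limits, so they contribute at most $C\tau^2r+o(r)$ to $\KL(q(b,r)\|q(b',r))$. The other coordinates obey the same bound, by Lemma~\ref{lem:kl}.2 and the homogeneity of $\kl$. Finally, \eqref{eq:normal} gives $\mathrm{V}_{q(b,r)}(h)\le Cm(b,r)$, and therefore $\mathrm{V}_{q(b,r)}(b'-b)\le C\tau^2r$.

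Altogether, $\liminf_{r\to0}\tdelta(b,r)/r\ge\tau a_0-C\tau^2$. This is positive for small $\tau$, which contradicts $\tdelta=o(r)$. The claim follows.

\paragraph{Step 3: from local to global.}
Let $\calN$ be the closure of $\calN_1\cup\calN_2$, which is null by (O1). Fix $b\notin\calN$. Write $\calZ_b=\{(\mu^j,v^j)\colon j\in[J]\}$, and let $E_j$ be the function $E$ attached to the $j$-th pair. Suppose that there are $\theta^k\in\Theta$ with $\min_jE_j(\theta^k)>k\tdelta_b(\theta^k)$ for all $k$. The $E_j$ are bounded, so $\tdelta_b(\theta^k)\to0$. Along a subsequence, $(\mu_b(\theta^k),S_b(\theta^k))$ converges to some $(\mu^j,v^j)$. Then $E_j(\theta^k)>0$, $E_j(\theta^k)\to0$ by \eqref{eq:mass}, and $\tdelta_b(\theta^k)/E_j(\theta^k)\to0$. This means that $b\in\calN_2$, a contradiction.

Hence $\min_jE_j\le C\tdelta_b$ on $\Theta$. Let $\pi^j$ and $q^j$ be given by Proposition~\ref{prop:face} for $\mu^j$. That proposition shows that, for some $C_b\ge2$,
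\begin{equation}\label{eq:strong}
\min_{j\in[J]}\Big\{\calE_j(\theta)+m\big(q_b(\theta);\mu^j\big)\Big\}\le C_b\,\tdelta_b(\theta)\qquad\text{for all }\theta\in\Theta.
\end{equation}
By \eqref{eq:gaps}, this proves Theorem~\ref{thm:eb}. Theorems~\ref{thm:main} and~\ref{thm:mc} refer to this choice of $C_b$ and of the triples.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $S_t=S_b(\theta^{(t)})$ and $\delta_t=\delta_b(\theta^{(t)})$. By \eqref{eq:coord} and \eqref{eq:identity} with $b'=b$,
\begin{equation}\label{eq:descent}
S_{t+1}\le S_t-\rho\delta_t.
\end{equation}

\paragraph{Point 1.}
Since $S_b$ is bounded, $S_t$ decreases to a limit $v$, and $\delta_t\le e_t/\rho\to0$, where $e_t=S_t-v$. The values $v^j$ are distinct and finite in number. So, for large $t$, the minimum in \eqref{eq:strong} at $\theta^{(t)}$ is attained at one and the same index $j$, and $v^j=v$. For these $t$,
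\begin{equation}\label{eq:tail}
e_t\ \le\ \calE_j(\theta^{(t)})+m\big(q_b(\theta^{(t)});\mu^j\big)\ \le\ C_b\delta_t\ \le\ C_be_t/\rho.
\end{equation}
Combining \eqref{eq:descent} and \eqref{eq:tail} gives $e_{t+1}\le\lambda e_t$, and Point~1 follows.

\paragraph{Point 2.}
Let $\psi(u)=\eta+\min_j|u-v^j|$ and $c=\rho/(C_b+1)$. If $\delta_t>\eta$, Theorem~\ref{thm:eb} and \eqref{eq:descent} give $S_t-S_{t+1}\ge c\,\psi(S_t)$. As $\psi$ is $1$-Lipschitz, $\int_{S_{t+1}}^{S_t}du/\psi(u)\ge\log(1+c)$. The intervals $(S_{t+1},S_t)$ are disjoint. They lie, together with the $v^j$, in $[\inf S_b,\sup S_b]$. If $R$ is the length of this interval, the integral of $1/\psi$ over it is at most $2J\log(1+R/\eta)$. The number of indices is thus at most $2J\log(1+R/\eta)/\log(1+c)$.

\paragraph{Point 3.}
Here each set $Q_i$ associated with $\mu^j$ is a singleton. Suppose that $e_{t+1}>2\tau e_t$ infinitely often, for some $\tau\in(0,1/2)$. Write $e(\theta)=S_b(\theta)-v^j$. By \eqref{eq:descent} and \eqref{eq:tail}, $e$ takes arbitrarily small values on the definable set
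\[
\big\{\theta\in\Theta\colon e(\theta)>0,\ \ m(q_b(\theta);\mu^j)\le C_b\,e(\theta),\ \ \delta_b(\theta)\le(1-2\tau)e(\theta)\big\}.
\]
By (O1), this set contains a definable curve $\theta(r)$, $0<r<r_0$, with $e(\theta(r))=r$. Put $q(r)=q_b(\theta(r))$. For $y\notin Q_i$, the function $q_{iy}(r)/r$ is bounded, so Lemma~\ref{lem:kl}.1 gives $\kl(q_{iy}(r),q_{iy}(\tau r))=\calO(r)$. For $y\in Q_i$, both entries are $1-\calO(r)$. Thus $\KL(q(r)\|q(\tau r))=\calO(r)$. The second bound of Theorem~\ref{thm:kl}, with $\alpha=C_br$, gives $D(q(r),q(\tau r))=o(r)$. Now \eqref{eq:identity} with $p=q(r)$, $b'=b$ and $\theta'=\theta(\tau r)$ yields $\delta_b(\theta(r))\ge(1-\tau)r-o(r)$. This contradicts $\delta_b(\theta(r))\le(1-2\tau)r$.

\paragraph{Point 4.}
The optimality condition of the coordination step is $\phi Y\pi(\theta^{(t+1)})=\phi Yq_b(\theta^{(t)})$. In the limit, $\phi Y(\pi^j-q^j)=0$. Apply Proposition~\ref{prop:face} to $\mu^j=Yq^j$. By Point~1, $\|\Pi(\phi^\top w^{(t)}-b)-z^*\|^2=\calO(\lambda^t)$. The range of $\Pi\phi^\top$ is closed, so there is $w^*$ with $\Pi(\phi^\top w^*-b)=z^*$. At $w^*$, the restricted instance has policy $\pi^j$ and target $q^j$. The gradient of its surrogate is therefore $\phi Y(\pi^j-q^j)=0$. If all supports are full, the kernel of $\Pi\phi^\top$ consists exactly of the directions that leave the policy unchanged. Hence $\|\bar w^{(t)}-\bar w^*\|\le C\|\Pi\phi^\top(w^{(t)}-w^*)\|$.\qed

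\subsection{Proofs for the sampled scheme}\label{app:mc}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Let $\calF_t$ be the history before the samples of iteration $t$ are drawn. Write $S_t=S_b(\theta^{(t)})$, $\tdelta_t=\tdelta_b(\theta^{(t)})$ and $M=\sum_i|\calY_i|$.

\emph{Step 1: descent with probability one half.} Fix $t$, and put $p=p^{(t)}$ and $q=q_b(\theta^{(t)})$. Choose $(b',\theta')$ with $\Gamma(b,\theta^{(t)};b',\theta')\ge\tdelta_t/2$, as a definable and hence Borel function of $\theta^{(t)}$. Let $q'=q_{b'}(\theta')$. Conditionally on $\calF_t$, the mean of $p$ is $q$, and
\[
\bbE\KL(p\|q)\le\sum_{i,y}\frac{\bbE(p_{iy}-q_{iy})^2}{q_{iy}}\le\frac M{n_t},\qquad
\bbE\KL(p\|q')=\KL(q\|q')+\bbE\KL(p\|q).
\]
The variable $\langle Y(p-q),b'-b\rangle$ has conditional second moment $\mathrm{V}_q(b'-b)/n_t$. Hence the non-negative variable $W=D(p,q')+|\langle Y(p-q),b'-b\rangle|$ satisfies
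\[
2\,\bbE[W\mid\calF_t]\le2\Lambda\KL(q\|q')+\mathrm{V}_q(b'-b)+\frac{2\Lambda M+1}{n_t}.
\]
Let $A_t$ be the event that $W$ is at most this right-hand side. By Markov's inequality, $\bbP(A_t\mid\calF_t)\ge1/2$. On $A_t$, identity \eqref{eq:identity} gives $\ell(\theta^{(t)};p)-\ell(\theta';p)\ge\tdelta_t/2-(2\Lambda M+1)/n_t$. Outside $A_t$, the bracket in \eqref{eq:coord} is still non-negative. Using \eqref{eq:coord}, and \eqref{eq:identity} once more with $b'=b$, we obtain
\begin{equation}\label{eq:randomdescent}
S_{t+1}\le S_t-\frac\rho2\,\tdelta_t\one_{A_t}+\chi_t,\qquad\chi_t:=D(p,q)+\frac{2\Lambda M+1}{n_t}+\eta_t.
\end{equation}
We have $\bbE\chi_t=\calO(\beta^t)$. By Markov's inequality and the Borel--Cantelli lemma, $\chi_t=\calO(t^2\beta^t)$ almost surely.

\emph{Step 2: removing the indicators.} Let $(c_t)$ be a deterministic positive sequence. L\'evy's conditional Borel--Cantelli lemma states that, for events $B_t\in\calF_{t+1}$, the series $\sum_t\one_{B_t}$ and $\sum_t\bbP(B_t\mid\calF_t)$ almost surely converge or diverge together. Apply it to $B_t=A_t\cap\{\tdelta_t>Kc_t\}$ for every rational $K>0$. Almost surely, $\tdelta_t\one_{A_t}=\calO(c_t)$ implies $\tdelta_t=\calO(c_t)$, and the same holds with $o(c_t)$.

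\emph{Step 3: convergence.} All statements below hold almost surely. The sequence $S_t-\sum_{s<t}\chi_s$ is non-increasing and bounded. So $S_t$ has a limit $v$, and $\sum_t\tdelta_t\one_{A_t}<\infty$. By Step~2, $\tdelta_t\to0$. As in Appendix~\ref{app:main}, the minimum in \eqref{eq:strong} is eventually attained at a single index $j$ with $v^j=v$. Put $e_t=S_t-v$ and $c=\rho/(2C_b)$. For large $t$ we have $|e_t|\le C_b\tdelta_t$, and \eqref{eq:randomdescent} gives, for the positive parts,
\[
e_{t+1}^+\le(1-c\one_{A_t})\,e_t^++\chi_t.
\]

\emph{Step 4: rate.} Define $U_0=1$ and $U_{t+1}=(1-c\one_{A_t})U_t+\chi_t>0$. Then $\bbE U_{t+1}\le(1-c/2)\bbE U_t+\calO(\beta^t)$. Since $1-c/2<\beta$, we get $\bbE U_t=\calO(\beta^t)$, and so $U_t=\calO(t^2\beta^t)$. By induction, $e_t^+\le KU_t$ for all large $t$, with a random finite $K\ge1$. Also, \eqref{eq:randomdescent} gives $e_t\ge-\sum_{s\ge t}\chi_s$. Thus $|e_t|=\calO(t^2\beta^t)$. By \eqref{eq:randomdescent} and Step~2, $\tdelta_t=\calO(t^2\beta^t)$, and \eqref{eq:strong} concludes the proof.
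\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Let $f(u)=\ell(\phi^\top u;p)$ and $\Omega(q)=\sum_i\Omega_i(q_i)$. The vector $\phi(\hat y_k-Yp)$ is a bounded, unbiased estimate of $\nabla f(u_k)$. Expanding $\|u_{k+1}-u\|^2$, summing over $k$ and using convexity gives the usual bound
\begin{equation}\label{eq:sgd}
\bbE f(w)-f(u)\le\frac{\|u\|^2+C}{2\sqrt K}\qquad\text{for every }u.
\end{equation}
It remains to find a nearly optimal $u$ of small norm. We have $f(u)=\Omega(p)+\max_{q\in\Delta_\otimes}\{\langle u,\phi Y(q-p)\rangle-\Omega(q)\}$. By the minimax theorem, for every $\eta\ge0$,
\begin{equation}\label{eq:minimax}
\inf_u\big\{f(u)+\eta\|u\|\big\}=\Omega(p)-\min\big\{\Omega(q)\colon q\in\Delta_\otimes,\ \|\phi Y(q-p)\|\le\eta\big\}.
\end{equation}
Take $\eta=K^{-1/2}\le1/2$, and let $q$ attain this minimum. By Hoffman's error bound for linear systems \cite{Hoffman}, there is $q'\in\Delta_\otimes$ with $\phi Y(q'-p)=0$ and $\|q'-q\|\le C\eta$, where $C$ does not depend on $p$.

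Let $\bar q_i$ be the mixture of $q_i'$ and the uniform distribution, with weights $1-\eta$ and $\eta$. Write $\bar q_i=\nabla\Omega_i^*(s_i)$ with $\Omega_i^*(s_i)=0$. Applying $0\le D\le\Lambda\KL$ to the Dirac mass at $y$ gives $0\le\Omega_i(\one_{\{y\}})-s_{iy}\le\Lambda\log(|\calY_i|/\eta)$. Hence $\|s\|\le C\log(1/\eta)$. Since $\KL(q'\|\bar q)\le-N\log(1-\eta)$,
\[
\Omega(q')-\Omega(q)=D(q',\bar q)-D(q,\bar q)+\langle s,q'-q\rangle\le C\eta\log(1/\eta).
\]
The point $q'$ is feasible in \eqref{eq:minimax} with $0$ in place of $\eta$. A minimizer $u$ of $f+\eta\|\cdot\|$ therefore satisfies $f(u)-\inf f+\eta\|u\|\le C\eta\log(1/\eta)$. In particular $\|u\|\le C\log(1/\eta)$, and \eqref{eq:sgd} gives the result.
\end{proof}

\end{document}
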